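\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\uNe}{\underline{N}^{\epsilon}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title[Intrinsic Complexity and Correlation Length]{Intrinsic Complexity and Correlation Length:\\ From Monotonicity to Self-Decomposability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The intrinsic complexity of a random field is the number of Karhunen--Lo\`eve terms needed to reach a given relative error. We ask whether a shorter correlation length always makes a stationary field at least as complex. For a product covariance, we prove that this holds on all domains in all dimensions if and only if the spectral measure is self-decomposable in the sense of L\'evy. For a radial covariance with a separate correlation length along each of two or more axes, it holds if and only if the covariance is Gaussian. We also show that the complexity can drop by a factor exponential in the dimension, and that a covariance can be monotone on the line without being self-decomposable.
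\end{abstract}
\maketitle

\section{Introduction}
Let $a(x,\omega)$ be a centered stationary random field on a compact domain $D\subset\R^d$, with covariance $f(\frac{x-y}{\sigma})$. The parameter $\sigma>0$ is its correlation length. Bryson, Zhao and Zhong \cite{BZZ} measure the intrinsic complexity of the field by the least number $\uNe$ of terms for which a sum
\[
\sum_{j=1}^{n}\phi_j(x)Y_j(\omega)
\]
can approximate it with relative root mean square error $\epsilon$. For square integrable $f$, they prove that $\uNe$ grows at least like $\sigma^{-d}$ as $\sigma\to0$.

The intuition behind this scaling law is that a field which decorrelates sooner has more degrees of freedom. We ask when this is true exactly, with no limit and no constant: \emph{for which $f$ is $\uNe$ a nonincreasing function of $\sigma$, for every domain and every tolerance?} It is not enough that $f$ decreases with distance. The relevant condition is that the spectral measure be self-decomposable. Its sufficiency follows quickly from a known inequality for Schur products \cite{BS}. Our main result, Theorem \ref{th:main}, is that it is necessary once $f$ is used as a factor in product models. No smoothness or decay is assumed.

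Two further results concern a fixed dimension. Among radial covariances, only the Gaussian remains monotone when the correlation length changes along a single axis (Theorem \ref{th:gauss}). On the line there are monotone covariances that are not self-decomposable (Theorem \ref{th:line}), so the products in the main result cannot be omitted.

Section \ref{sec:form} gives the definitions and reduces the question to finitely many random vectors. Section \ref{sec:main} proves the characterization, together with a scaling law valid for all $\sigma$ and $\epsilon$. Section \ref{sec:fixed} treats a fixed dimension. The last two sections end with examples.

\section{Mathematical Formulation}\label{sec:form}
A \emph{correlation function} is a real, continuous, positive definite function $f$ on $\R^d$ with $f(0)=1$. By Bochner's theorem it is the characteristic function of a symmetric probability measure, its spectral measure. We write $f^{\otimes m}(x_1,\dots,x_m)=f(x_1)\cdots f(x_m)$ on $\R^{dm}$, and $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$.

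Let $\mu$ be a compactly supported probability measure. The operator
\[
(\cC u)(x)=\int f(x-y)u(y)\,d\mu(y)
\]
on $L^2(\mu)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ with sum $1$, and real orthonormal eigenfunctions $e_j$. If $a$ has covariance $f(x-y)$, the squared error of its $n$-term Karhunen--Lo\`eve (KL) expansion is
\begin{equation}\label{eq:T}
T_n(f,\mu)=\sum_{j>n}\lambda_j=\min_{\dim V\le n}\int\dist(a(x,\cdot),V)^2\,d\mu(x),
\end{equation}
where $V$ ranges over spaces of square integrable random variables. A \emph{domain} is a compact set $D$ of positive volume, not necessarily connected, and $\mu_D$ is its uniform probability measure. For $0<\epsilon<1$ the intrinsic complexity is
\[
\uNe(f,D)=\min\{n:\ T_n(f,\mu_D)\le\epsilon^2\}.
\]

\begin{definition}
A family $(f_\sigma)_{\sigma>0}$ of correlation functions is \emph{monotone} if $\uNe(f_\sigma,D)$ is nonincreasing in $\sigma$ for all $D$ and $\epsilon$. A correlation function $f$ is monotone if the family $f(\cdot/\sigma)$ is.
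\end{definition}

\begin{definition}
A correlation function $f$ is \emph{self-decomposable} if for each $0<c<1$ there is a correlation function $h_c$ such that $f(x)=f(cx)h_c(x)$.
\end{definition}

This says that the spectral measure belongs to L\'evy's class $L$, which arises as the class of limits of normalized sums of independent, asymptotically negligible random vectors \cite[Section 15]{Sato}.

An even function $\psi$ with $\psi(0)=0$ is of \emph{negative type} if $\sum b_ib_j\psi(x_i-x_j)\le0$ whenever $\sum b_i=0$. One minus a correlation function is of negative type. Schoenberg's theorem \cite{Sch} states that $e^{-\psi}$ is positive definite if $\psi$ is of negative type. Hence a continuous function of the form
\begin{equation}\label{eq:crit}
f(x)=\exp\Big(-\int_0^1\psi(tx)\frac{dt}{t}\Big),\qquad \psi\text{ of negative type},
\end{equation}
is a self-decomposable correlation function. Indeed, $h_c$ is obtained by integrating over $[c,1]$.

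When $\mu=\sum_{i=1}^Nw_i\delta_{x_i}$ with distinct sites and positive weights, the $\lambda_j$ are the eigenvalues of the matrix $(\sqrt{w_iw_j}f(x_i-x_j))$, and $T_{N-1}$ is the smallest one. This discrete case contains the whole problem.

\begin{lemma}\label{le:discrete}
A family $(f_\sigma)$ is monotone if and only if $T_n(f_\sigma,\mu)$ is nonincreasing in $\sigma$ for all $n$ and all finitely supported $\mu$. The same then holds for all compactly supported $\mu$.
\end{lemma}
\begin{proof}
If $\sigma'<\sigma$ and $T_n(f_{\sigma'},\mu_D)<\epsilon^2<T_n(f_\sigma,\mu_D)$, then $\uNe(f_{\sigma'},D)\le n<\uNe(f_\sigma,D)$. So the family is monotone exactly when every $T_n(f_\sigma,\mu_D)$ is nonincreasing. If $\mu$ and $\mu'$ can be coupled within distance $\delta$, then \eqref{eq:T} gives
\begin{equation}\label{eq:cont}
\sup_n|T_n(f,\mu)-T_n(f,\mu')|\le2\sup_{|x|\le\delta}\sqrt{2-2f(x)}.
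\end{equation}
Every compactly supported measure is approximated in this sense by finitely supported ones. In turn, $\sum w_i\delta_{x_i}$ is approximated by $\mu_D$, where $D$ is a union of small balls about the $x_i$ with volumes proportional to the $w_i$.
\end{proof}

\section{Monotonicity and Self-Decomposability}\label{sec:main}
\subsection{A Sufficient Condition and its Scaling Law}
Bapat and Sunder \cite{BS} proved that entrywise multiplication by a correlation matrix flattens the spectrum in the sense of majorization. The same principle was found for ensembles of quantum states by Chefles \cite{Ch}, and was recently applied to products of kernels in \cite{St}. The next lemma is this known result in our notation.

\begin{lemma}\label{le:schur}
If $f$ and $h$ are correlation functions, then $T_n(fh,\mu)\ge T_n(f,\mu)$. In particular, every self-decomposable $f$ is monotone.
\end{lemma}
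\begin{proof}
Let $\nu$ be the spectral measure of $h$, and let $U_\xi$ be multiplication by $e^{i\xi\cdot x}$. The operator associated with $fh$ is $\int U_\xi\cC U_\xi^*\,d\nu(\xi)$. For an orthogonal projection $P$ of rank at most $n$ we have $\tr(PU_\xi\cC U_\xi^*)\le1-T_n(f,\mu)$. Integrate and maximize over $P$. For the last claim, use $f(x/\sigma')=f(x/\sigma)h_{\sigma'/\sigma}(x/\sigma')$ when $\sigma'<\sigma$.
\end{proof}

\begin{corollary}\label{co:cube}
Let $f$ be monotone, let $D$ be a unit cube, and put $\uNe(\sigma)=\uNe(f(\cdot/\sigma),D)$.
\begin{enumerate}
\item For all $0<\epsilon<1$ and $0<\sigma'\le\sigma$,
\[
\uNe(\sigma)\le\uNe(\sigma')\le\lceil\sigma/\sigma'\rceil^d\,\uNe(\sigma).
\]
\item For all $n$ and $\sigma$, the error variance of the $n$-term KL expansion has at least as large an average over $\partial D$ as over $D$.
\end{enumerate}
\end{corollary}
\begin{proof}
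1) Put $k=\lceil\sigma/\sigma'\rceil$ and cut $D$ into $k^d$ equal cubes. After rescaling, the field with correlation length $\sigma'$ on one of them becomes the field with correlation length $k\sigma'\ge\sigma$ on $D$. So a space of dimension at most $\uNe(\sigma)$ attains the tolerance there. Use the sum of these spaces in \eqref{eq:T}.

2) Center $D$ at $0$. The error variance is $R(x)=\dist(a(x,\cdot),V)^2$ with $V$ optimal for $D$, and this formula defines a continuous function on $\R^d$. For $c\ge1$,
\[
c^{-d}\int_{cD}R\ \ge\ T_n(f(c\,\cdot/\sigma),\mu_D)\ \ge\ T_n(f(\cdot/\sigma),\mu_D)=\int_DR.
\]
The right derivative at $c=1$ gives $\frac1{2d}\int_{\partial D}R\ge\int_DR$.
\end{proof}

\begin{remark}
Part (1) gives $\uNe=O(\sigma^{-d})$ without the additional powers or logarithms in the upper bounds of \cite[Section 3]{BZZ}. For fixed $\epsilon$ and integrable $f$, this order also follows from classical limit theorems of Szeg\H{o} type \cite{KMS}. The inequality above is uniform in $\epsilon$ and holds at every scale.
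\end{remark}

\subsection{Necessity Using Equally Correlated Sites}
Jozsa and Schlienz \cite{JS} discovered that decreasing all pairwise overlaps of three unit vectors can decrease the entropy of their Gram matrix. They noted that this requires the matrix of entrywise ratios to have a negative eigenvalue, and that a negative eigenvalue is not sufficient. It does become sufficient if we replace entropy by the smallest eigenvalue and start from a one-factor matrix, in the sense of Spearman's factor analysis.

\begin{lemma}\label{le:factor}
Let $K,K'$ be $N\times N$ correlation matrices, $N\ge2$, with $K_{ij}=g_ig_j$ for $i\ne j$ and $0<g_i<1$. Let $W$ be diagonal with trace $1$ and entries $w_i=\gamma/(1-g_i^2)$. Then
\[
\lambda_{\min}(W^{1/2}K'W^{1/2})\ge\lambda_{\min}(W^{1/2}KW^{1/2})
\]
if and only if the ratio matrix $Q=(K'_{ij}/K_{ij})$ is positive semidefinite.
\end{lemma}
\begin{proof}
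With $z_i=\sqrt{w_i}g_i$, the two matrices are $\gamma I+(z_iz_jQ_{ij})$ and $\gamma I+zz^T$. The latter has smallest eigenvalue $\gamma$.
\end{proof}

The lemma applies, with equal weights, when all off-diagonal entries of $K$ equal one number in $(0,1)$. The main task is to produce such sites without erasing the information in $Q$.

\begin{theorem}\label{th:main}
For a correlation function $f$ on $\R^d$, the following are equivalent.
\begin{enumerate}
\item $f$ is self-decomposable.
\item $f^{\otimes m}$ is monotone for every $m\ge1$.
\item For every $m$ and all distinct $x_1,\dots,x_N\in\R^{dm}$, the smallest eigenvalue of the matrix $\big(f^{\otimes m}(\frac{x_i-x_j}{\sigma})\big)$ is nonincreasing in $\sigma$.
\item For every correlation function $g$ on $\R$, the space-time family $f(x/\sigma)g(s)$ is monotone on $\R^{d+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{le:schur} shows that (1) implies (2) and (4). Lemma \ref{le:discrete} shows that (2) implies (3).

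Under either (3) or (4) with $g=1$, the case of two sites shows that $1-|f(tx)|$ is nondecreasing in $t\ge0$. By continuity, $f$ is nonnegative and nonincreasing along rays. Put $U=\{f>0\}$. For every $m$, write $\ell=-\log f^{\otimes m}$ on $U^m$. Then $\ell$ is nonnegative, nondecreasing along rays, and additive under concatenation of vectors.

\medskip
\noindent\emph{(3) implies (1).}
A \emph{configuration} is a list $y_1,\dots,y_{2p}$ in some $\R^{dm}$, with repetitions allowed and all differences in $U^m$. Give it the signs $s_i=1$ for $i\le p$ and $s_i=-1$ for $i>p$, and set
\[
q(t)=-\sum_{i,j}s_is_j\,\ell(t(y_i-y_j)),\qquad0\le t\le1.
\]
We will prove that $q$ is nondecreasing. Steps 1--3 prove this on intervals where $q$ is positive. Suppose, to the contrary, that $q>0$ on $[t_0,t_1]$ and $q(t_1)<q(t_0)$.

\emph{Step 1: reduction to two correlations.}
Repeating each point $k$ times multiplies $p$ by $k$ and $q$ by $k^2$, so we may take $p\ge2$. Let $A_\pm(t)$ be the average of $\ell(t(y_i-y_j))$ over the pairs $i\ne j$ with $s_is_j=\pm1$. Then
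\begin{equation}\label{eq:A}
pA_--(p-1)A_+=\frac{q}{2p},\qquad A_--A_+=\frac{q}{2p^2}-\frac{A_+}{p}.
\end{equation}
Repetition leaves $q/p^2$ unchanged and $A_+$ bounded. We may therefore assume $A_->A_+$ on $[t_0,t_1]$.

Let $\mathcal G$ be the group of permutations of the indices that preserve or interchange the two sign classes. It is transitive on ordered pairs of distinct indices of equal sign, and on ordered pairs of opposite sign. Replace $y_i$ by the concatenation $(y_{\pi(i)})_{\pi\in\mathcal G}$. This multiplies $q$ and $A_\pm$ by $|\mathcal G|$, and afterwards
\[
\ell(t(y_i-y_j))=A_\pm(t)\qquad\text{whenever }i\neq j,\ s_is_j=\pm1.
\]
Fix this configuration and put $\gamma=q(t_0)-q(t_1)>0$.

\emph{Step 2: making the two correlations equal.}
The function $H(t)=t+A_+(t)+A_-(t)$ is continuous and strictly increasing. Put $\Theta=H(t_1)-H(t_0)$, and divide $[t_0,t_1]$ into $k$ intervals with equal increments of $H$. One of them, $[\tau,\tau']$, satisfies
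\begin{equation}\label{eq:inc}
\Delta H=\Theta/k,\qquad\Delta q\le-\gamma/k,
\end{equation}
where $\Delta$ denotes the increment from $\tau$ to $\tau'$. Fix $\eta>0$ and let $R=\lfloor\eta k\rfloor$, with $k$ large enough that $R\ge1$. By the intermediate value theorem there are an integer $0\le J\le R/2$ and $\theta\in[0,1]$ such that
\[
B(t)=JA_-(t)+A_-(\theta t)\quad\text{satisfies}\quad2B(\tau)=R\,(A_-(\tau)-A_+(\tau)).
\]

Let $v_i$ be a vector with $p^2$ blocks indexed by the pairs $(a,b)$ with $a\le p<b$. Its block $(a,b)$ is $y_1-y_{2p}$ if $i\in\{a,b\}$, and is zero otherwise. For $i\ne j$, the vectors $v_i,v_j$ differ in $2p$ blocks if $s_i=s_j$, and in $2(p-1)$ blocks otherwise. Let $u_i$ be the concatenation of $R$ copies of $y_i$, $J$ copies of $v_i$, and one copy of $\theta v_i$. For $i\ne j$ with $s_is_j=\pm1$, we have $\ell(t(u_i-u_j))=L_\pm(t)$, where
\[
L_+=RA_++2pB,\qquad L_-=RA_-+2(p-1)B.
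\]
The choice of $B$ and \eqref{eq:A} give
\begin{equation}\label{eq:L}
L_+(\tau)=L_-(\tau)>0,\qquad pL_-(t)-(p-1)L_+(t)=\frac{R}{2p}\,q(t).
\end{equation}
Thus the added blocks equalize the correlations at $\tau$, while contributing nothing to the second expression at any $t$.

\emph{Step 3: the contradiction.}
By \eqref{eq:L}, the sites $u_i$ are distinct and equally correlated at $\sigma=1/\tau$. By (3) and Lemma \ref{le:factor}, the matrix $Q$ with unit diagonal and off-diagonal entries $e^{-\Delta L_\pm}$ is positive semidefinite. Since $1-x\le e^{-x}\le1-x+x^2$ for $x\ge0$,
\[
0\le\frac{s^TQs}{2p}=1+(p-1)e^{-\Delta L_+}-pe^{-\Delta L_-}\le\frac{R}{2p}\Delta q+p(\Delta L_+)^2.
\]
By \eqref{eq:inc} and uniform continuity of $A_-$, we have $0\le\Delta L_+\le(p+1)\eta\Theta+o(1)$ as $k\to\infty$. Hence
\[
\frac{\eta\gamma}{2p}\le p(p+1)^2\eta^2\Theta^2,
\]
which is false for small $\eta$. So, for every configuration, $q$ is nondecreasing on each interval where it is positive.

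\emph{Step 4: removing positivity.}
Take any configuration and let $h(t)=\sum_{i,j}\ell(t(y_i-y_j))$. Positive definiteness and $\sum s_i=0$ give
\[
0\le\sum_{i,j}s_is_je^{-\ell(t(y_i-y_j))}\le q(t)+h(t)^2.
\]
Form a new configuration whose $i$th point consists of $k$ copies of $y_i$, followed by the blocks $\mathbf 1_{\{i\le p\}}(y_a-y_b)$ for all $1\le a,b\le2p$. Its function $q$ is
\[
q_k=kq+2p^2h\ge h\,(2p^2-kh).
\]
The function $h$ is continuous and nondecreasing, with zero set $[0,t_*]$, and $q_k=0$ on that set. If $t_*<1$, then $q_k>0$ immediately to the right of $t_*$. By Step 3 it cannot return to zero, and it is nondecreasing on $[0,1]$. Therefore so is $q=\lim_kq_k/k$.

\emph{Step 5: conclusion.}
Let $x_1,\dots,x_N\in\R^d$ have all differences in $U$, and let $\sum b_i=0$. Then
\begin{equation}\label{eq:neg}
\sum_{i,j}b_ib_j\big[\ell(x_i-x_j)-\ell(c(x_i-x_j))\big]\le0,\qquad0\le c\le1.
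\end{equation}
For integer $b_i$, this is Step 4 with $x_i$ listed $|b_i|$ times and given the sign of $b_i$. The real case follows by scaling and density. Take $c=0$, the sites $0,x/2,x$ and $b=(1,-2,1)$. We obtain $f(x)\ge f(x/2)^4$ for $x\in U$. By continuity $f$ has no first zero on any ray, so $U=\R^d$. Now \eqref{eq:neg} and Schoenberg's theorem show that $f(x)/f(cx)$ is a correlation function.

\medskip
\noindent\emph{(4) implies (1).}
Let $0<c<1$ and let $x_1,\dots,x_N$ satisfy $c(x_i-x_j)\in U$. With $\Lambda(s)=(1-|s|)_+$, put
\[
g(s)=\Lambda(s)+\rho\sum_{i\ne j}\frac{\Lambda(s-2^i+2^j)}{f(c(x_i-x_j))}.
\]
Its Fourier transform is $\hat\Lambda\cdot(1+O(\rho))$, so $g$ is a correlation function for small $\rho>0$. The integers $2^i-2^j$, $i\ne j$, are distinct. Thus at $\sigma=1/c$ the sites $(x_i,2^i)$ all have mutual correlation $\rho$. Lemmas \ref{le:discrete} and \ref{le:factor} show that $Q_{ij}=f(x_i-x_j)/f(c(x_i-x_j))$ is positive semidefinite. If $x$ were the first zero of $f$ on a ray, the sites $0,x/2,x$ would give $\det Q\to-1$ as $c\to1$. Hence $U=\R^d$, and (1) follows.
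\end{proof}

\begin{remark}\label{re:product}
If $f$ is self-decomposable, Lemma \ref{le:schur} shows that $\prod_kf(x_k/\sigma_k)$ is monotone in each $\sigma_k$ separately. So, for product models in all dimensions, a common correlation length and separate lengths lead to the same class. The proof also shows that a correlation function with a zero, in particular one of compact support, has a power $f^{\otimes m}$ that is not monotone.
\end{remark}

\subsection{Examples}\label{sec:ex}
\ \par
\textbf{Example 1: monotone covariances.} The following are classical self-decomposable functions, and are therefore monotone in every dimension. Here $r=|x|$, $0<\alpha\le2$, $\beta,\nu>0$, and $\psi$ is as in \eqref{eq:crit}.
\[
\begin{array}{l|c|c}
&f&\psi\\\hline
\text{powered exponential}&e^{-r^\alpha}&\alpha r^\alpha\\
\text{generalized Cauchy}&(1+r^\alpha)^{-\beta}&\alpha\beta r^\alpha/(1+r^\alpha)\\
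\text{Mat\'ern}&2^{1-\nu}r^\nu K_\nu(r)/\Gamma(\nu)&rK_{\nu-1}(r)/K_\nu(r)
\end{array}
\]
Indeed, $r^\alpha$ is of negative type \cite{Sch}, and $(1+r^\alpha)^{-1}=\int_0^\infty e^{-u}e^{-ur^\alpha}du$ is a correlation function. The Mat\'ern case (see \cite{Hal}) follows from Grosswald's formula \cite{Gr},
\[
\frac{rK_{\nu-1}(r)}{K_\nu(r)}=\frac2{\pi^2}\int_0^\infty\frac{r^2}{r^2+u}\,\frac{du}{u\,(J_\nu(\sqrt u)^2+Y_\nu(\sqrt u)^2)}.
\]
The first row includes both Euclidean covariances tested in \cite{BZZ}.

\textbf{Example 2: an exponentially large reversal.} Let $f(x)=(1-|x|)_+$ on $\R$, and let $\mu$ be uniform on $\{0,\delta,1,1+\delta\}$. Reflection symmetry splits the correlation matrix into two blocks. For $\sigma=1$ and $\sigma=1+\delta$ these are, respectively,
\[
\begin{pmatrix}1&1-\delta\\1-\delta&1\pm\delta\end{pmatrix},\qquad
\begin{pmatrix}1&1-\delta'\pm\delta'\\1-\delta'\pm\delta'&1\pm2\delta'\end{pmatrix},\qquad\delta'=\frac{\delta}{1+\delta}.
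\]
Up to $O(\delta^2)$, the numbers $4\lambda_j$ are $2-\delta\pm\delta/2$ and $\delta\pm\delta/2$ in the first case, and $2-\delta\pm2\delta$, $\delta$, $\delta$ in the second. The entropy $S_\sigma=-\sum\lambda_j\log\lambda_j$ thus satisfies
\[
S_{1+\delta}-S_1=\frac\delta8\log\frac{27}{16}+O(\delta^2|\log\delta|).
\]
Fix $\delta$ so that this is positive. The eigenvalues for $f^{\otimes m}$ and $\mu^{\otimes m}$ are the $m$-fold products of the $\lambda_j$. By the law of large numbers (as in \cite{LT}), for each $\eta>0$ the tail $T_n$ tends to $0$ if $n\ge e^{m(S_\sigma+\eta)}$ and to $1$ if $n\le e^{m(S_\sigma-\eta)}$. By \eqref{eq:cont}, choose a domain $D_m\subset\R^m$ whose tails are within $1/m$ of these for both values of $\sigma$. Then, for every $0<\epsilon<1$,
\[
\frac{\uNe(f^{\otimes m}(\cdot/(1+\delta)),D_m)}{\uNe(f^{\otimes m},D_m)}=e^{m(S_{1+\delta}-S_1)+o(m)}.
\]
The field with the shorter correlation length needs exponentially fewer terms, although none of its correlations is larger.

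\section{Monotonicity in a Fixed Dimension}\label{sec:fixed}
Three sites already give a useful test. A $3\times3$ correlation matrix with positive entries satisfies the hypothesis of Lemma \ref{le:factor} exactly when
\begin{equation}\label{eq:three}
g_i^2=K_{ij}K_{ik}/K_{jk}<1\qquad\text{for }\{i,j,k\}=\{1,2,3\}.
\end{equation}
If \eqref{eq:three} holds at some $\sigma$ in a monotone family, Lemmas \ref{le:discrete} and \ref{le:factor} show that the ratio matrix for every $\sigma'<\sigma$ satisfies
\begin{equation}\label{eq:det}
\det Q=1+2Q_{12}Q_{13}Q_{23}-Q_{12}^2-Q_{13}^2-Q_{23}^2\ge0.
\end{equation}
If \eqref{eq:det} fails, monotonicity fails on a union of three balls.

\subsection{Radial Covariances with Separate Correlation Lengths}
Anisotropic fields are often modeled by giving a radial covariance its own length along each axis. In contrast with Remark \ref{re:product}, self-decomposability no longer suffices.

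\begin{theorem}\label{th:gauss}
Let $d\ge2$ and let $f(x)=\phi(|x|^2)$ be a correlation function on $\R^d$. The family $f(x_1/\sigma,x_2,\dots,x_d)$ is monotone if and only if $f(x)=e^{-c|x|^2}$ for some $c\ge0$.
\end{theorem}
\begin{proof}
For the Gaussian, passing from $\sigma$ to $\sigma'<\sigma$ multiplies the covariance by the correlation function $\exp(-c(\sigma'^{-2}-\sigma^{-2})x_1^2)$, and Lemma \ref{le:schur} applies.

Conversely, assume monotonicity. The set $\{f=1\}$ is a subgroup of $\R^d$. If it contains a sphere of positive radius, it is all of $\R^d$ and we are done. So assume $\phi<1$ on $(0,\infty)$, and choose $u_0>0$ with $\phi>0$ on $[0,u_0)$. For $0<u<u_0$ and $v$ near $u$, put $\alpha=\sqrt{3u/4}$ and take the following three sites in the first coordinate plane:
\[
\big(\alpha,\sqrt{u-\alpha^2}\big),\qquad\big(\alpha,-\sqrt{v-\alpha^2}\big),\qquad(0,0).
\]
They form an equilateral triangle when $v=u$. Hence \eqref{eq:three} holds at $\sigma=1$ for all $v$ near $u$. Given $h>0$, choose $\sigma'<1$ with $\alpha^2(\sigma'^{-2}-1)=h$. Then
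\[
Q_{12}=1,\qquad Q_{13}=\frac{\phi(u+h)}{\phi(u)},\qquad Q_{23}=\frac{\phi(v+h)}{\phi(v)}.
\]
Now $\det Q=-(Q_{13}-Q_{23})^2$, so \eqref{eq:det} forces $Q_{13}=Q_{23}$. Thus $\phi(u+h)/\phi(u)$ is locally constant, hence constant, in $u\in(0,u_0)$. Letting $u\to0$ identifies the constant as $\phi(h)$. By iteration, $\phi(u+h)=\phi(u)\phi(h)$ for all $u,h\ge0$, and continuity gives $\phi(u)=e^{-cu}$.
\end{proof}

\subsection{A Monotone Covariance that is not Self-Decomposable}
We now show that the case $m=1$ of Theorem \ref{th:main}(2) does not imply self-decomposability. On $\R$, define
\begin{equation}\label{eq:psi}
\psi_\beta(x)=|x|-\beta\big(1-(1+|x|)e^{-|x|}\big)=\frac1\pi\int_\R(1-\cos\xi x)\frac{m_\beta(\xi)}{\xi^2}\,d\xi,
\end{equation}
where $m_\beta(\xi)=1-2\beta\xi^2/(1+\xi^2)^2$, and put
\[
f_\beta(x)=\exp\Big(-\int_0^1\psi_\beta(tx)\frac{dt}t\Big).
\]
The function $m_2=(1-\xi^2)^2/(1+\xi^2)^2$ vanishes only at $\pm1$. For $\beta>2$, $m_\beta$ is negative near these two frequencies. The derivative of $T_n$ will be an integral of $m_\beta$ against a nonnegative weight, and we show that this weight cannot concentrate at $\pm1$.

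\begin{theorem}\label{th:line}
There is $\beta_*>2$ such that, for $2<\beta<\beta_*$, the function $f_\beta$ is a monotone correlation function on $\R$ that is not self-decomposable.
\end{theorem}
\begin{proof}
\emph{Step 1: properties of $f_\beta$.}
The function $f_\beta$ is smooth on $[0,\infty)$, with $f_\beta'(0+)=-1$. It and each of its derivatives are $O(e^{-x/2})$ there, uniformly for $2\le\beta\le3$. Hence $f_\beta-f_\beta''$ equals $2\delta_0$ plus a function that depends continuously on $\beta$ in $L^1$. It follows that $(1+\xi^2)\hat f_\beta(\xi)$ is continuous, tends to $2$ at infinity, and depends continuously on $\beta$ in the supremum norm.

By \eqref{eq:crit} and \eqref{eq:psi}, $f_2$ is self-decomposable. Every self-decomposable law on $\R$ is unimodal \cite[Theorem 53.1]{Sato}, so $\hat f_2>0$ everywhere. Consequently, for some $\beta_0\in(2,3]$,
\begin{equation}\label{eq:spec}
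C^{-1}\le(1+\xi^2)\hat f_\beta(\xi)\le C,\qquad2\le\beta\le\beta_0.
\end{equation}
In this range $f=f_\beta$ is a strictly positive definite correlation function. If it were self-decomposable, then
\[
\psi_\beta(x)=\lim_{c\uparrow1}\frac{1-f(x)/f(cx)}{1-c}
\]
would be of negative type. But for a real Schwartz function $u$, \eqref{eq:psi} gives
\[
\iint\psi_\beta(x-y)u'(x)u'(y)\,dx\,dy=-\frac1\pi\int m_\beta|\hat u|^2.
\]
This is positive when $\beta>2$ and $\hat u\neq0$ is supported near $\pm1$. So $f_\beta$ is not self-decomposable for $\beta>2$.

\emph{Step 2: the derivative of the error.}
Let $\mu$ have $N$ atoms and let $1\le n<N$. All constants below are independent of $\mu$, $n$ and $\beta\in[2,\beta_0]$. Unmarked norms and inner products refer to $L^2(\mu)$. Let $P$ be the projection with kernel $P(x,y)=\sum_{j\le n}e_j(x)e_j(y)$. For a function $u$, put $u_{jk}=\int ue_je_k\,d\mu$ and define the vector
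\[
\Gamma u=\big(\sqrt{\lambda_j-\lambda_k}\;u_{jk}\big)_{j\le n<k}.
\]
Inserting $f(x-y)=\sum_k\lambda_ke_k(x)e_k(y)$ verifies that
\begin{equation}\label{eq:form}
\Gamma u\cdot\overline{\Gamma v}=\frac12\iint P(x,y)f(x-y)\,(u(x)-u(y))\overline{(v(x)-v(y))}\,d\mu(x)d\mu(y).
\end{equation}
Here the terms with $j,k\le n$ cancel by symmetry.

Since $\Gamma1=0$, the real vector function $F(c)=\Gamma\mathbf 1_{(c,\infty)}$ is a step function with compact support, and $\Gamma u=\int u'(c)F(c)\,dc$ for $u\in H^1_{\rm loc}$. In particular, if $u$ is supported in $[c-1,c+1]$, then
\begin{equation}\label{eq:local}
|\Gamma u|^2\le\|u'\|_{L^2(\R)}^2E(c),\qquad E(c):=\int_{c-1}^{c+1}|F|^2.
\end{equation}
The function $T(t)=T_n(f(t\,\cdot),\mu)$ is locally Lipschitz for $t>0$. It is at most $1-\iint P(x,y)f(t(x-y))\,d\mu\,d\mu$, with equality at $t=1$. Thus, whenever the derivative exists, \eqref{eq:psi} and \eqref{eq:form} with $u=v=e^{i\xi x}$ give
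\[
T'(1)=\iint P(x,y)(f\psi_\beta)(x-y)\,d\mu(x)d\mu(y)=\frac1\pi\int m_\beta|\hat F|^2.
\]
We will find a constant $\kappa>0$ such that
\begin{equation}\label{eq:gap}
\int m_2|\hat F|^2\ge\kappa\int|\hat F|^2.
\end{equation}
Since $m_\beta\ge m_2-(\beta-2)/2$, this gives $T'(1)\ge0$ for $\beta\le\beta_*:=\min(\beta_0,2+2\kappa)$. Dilating $\mu$ gives $T'\ge0$ almost everywhere, and Lemma \ref{le:discrete} then completes the proof.

\emph{Step 3: local estimates.}
Write $\lambda=\lambda_n>0$. Fix $M$ such that $f_\beta\ge2M^{-1/2}$ on $[-3,3]$ for all $\beta\in[2,\beta_0]$, and put $r=1/(144M)$. Call $c\in\R$ \emph{heavy} if $\mu[c-2,c+2]\ge M\lambda$, and \emph{light} if $\mu[c-2r,c+2r]\le\lambda/2$. We claim that, for $u\in H^1(\R)$ supported in $[c-r,c+r]$,
\begin{equation}\label{eq:hl}
\begin{aligned}
\|Pu\|^2&\le C\|u\|_{H^1}^2E(c)&&\text{if $c$ is light},\\
\|(I-P)u\|^2&\le C\|u\|_{H^1}^2E(c)&&\text{if $c$ is heavy}.
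\end{aligned}
\end{equation}

Let $c$ be light. Let $\chi$ equal $1$ on $[c-r,c+r]$, vanish outside $[c-2r,c+2r]$, and be linear in between. As $|f|\le1$, we have $\langle\cC\chi e_j,\chi e_j\rangle\le\frac\lambda2\|\chi e_j\|^2$. Therefore
\[
|\Gamma\chi|^2\ge\sum_{j\le n}\sum_{k=1}^N(\lambda-\lambda_k)\chi_{jk}^2\ge\frac\lambda2\sum_{j\le n}\|\chi e_j\|^2.
\]
Since $\|u\|^2\le\frac\lambda2\|u\|_\infty^2$, it follows that $\|Pu\|^2=\sum_{j\le n}|\langle u,\chi e_j\rangle|^2\le\|u\|_\infty^2|\Gamma\chi|^2$. Now apply \eqref{eq:local} to $\chi$.

Let $c$ be heavy. Put $w=\mathbf 1_{[c-2,c+2]}/\mu[c-2,c+2]$ and $\alpha_j=\langle w,e_j\rangle$. Then $\sum\lambda_j\alpha_j^2\le1$ and $\lambda\sum\alpha_j^2\le1/M$. Extend $e_j$ to $\R$ by $e_j=\lambda_j^{-1}\cC e_j$. The functions $\sqrt{\lambda_j}e_j$ are orthonormal for the reproducing kernel norm $\|v\|_f^2=\frac1{2\pi}\int|\hat v|^2/\hat f$. This norm satisfies $\|v\|_\infty\le\|v\|_f$ and, by \eqref{eq:spec}, $\|v\|_{H^1}\le C\|v\|_f$. For $G=\sum_{j\le n}(\lambda_j-\lambda)\alpha_je_j$ we get
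\[
\|G\|_f^2\le1,\qquad\|\cC w-G\|_f^2=\sum_j\frac{\min(\lambda_j,\lambda)^2}{\lambda_j}\alpha_j^2\le\frac1M.
\]
On $[c-1,c+1]$ we have $\cC w\ge2M^{-1/2}$, so $G\ge M^{-1/2}$. Hence $v=u/G$, extended by zero, satisfies $\|v'\|_{L^2(\R)}\le C\|u\|_{H^1}$. By the Cauchy--Schwarz inequality,
\[
\|(I-P)u\|^2=\sum_{k>n}\Big|\sum_{j\le n}(\lambda_j-\lambda)\alpha_jv_{jk}\Big|^2\le\sum_{j\le n<k}(\lambda_j-\lambda)|v_{jk}|^2\le|\Gamma v|^2.
\]
Applying \eqref{eq:local} to $v$ finishes the proof of \eqref{eq:hl}.

Let $\mathcal B$ be the set of points that are neither heavy nor light. If a unit interval $J$ meets $\mathcal B$, then Fubini's theorem gives $\int_J\mu[c-2r,c+2r]\,dc\le4rM\lambda$. Thus
\begin{equation}\label{eq:bad}
|\mathcal B\cap J|\le8rM=1/18\qquad\text{for every unit interval }J.
\end{equation}

\emph{Step 4: distant points of the same type.}
Fix a smooth real even function $\theta$ supported in $[-r,r]$ with $\hat\theta(1)=1$, and put $Z(c)=\Gamma\theta(\cdot-c)$. Suppose that $c',c''$ are both heavy or both light, and that $|c'-c''|\ge L\ge2\pi$. Multiplying $f$ by a fixed smooth cutoff translated to $c'-c''$, we can write
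\[
f(z)=\int g(\xi)e^{i\xi z}d\xi\quad\text{for }|z-c'+c''|\le2r,\qquad|g(\xi)|\le\frac{Ce^{-L/2}}{(1+\xi^2)^2}.
\]
The functions $u_\xi(x)=\theta(x-c')e^{i\xi x}$ and $v_\xi(x)=\theta(x-c'')e^{i\xi x}$ have disjoint supports. So \eqref{eq:form} gives $Z(c')\cdot Z(c'')=-\int g(\xi)\langle Pu_\xi,v_\xi\rangle\,d\xi$, and
\[
\langle Pu_\xi,v_\xi\rangle=\langle Pu_\xi,Pv_\xi\rangle=-\langle(I-P)u_\xi,(I-P)v_\xi\rangle.
\]
The squared $H^1$ norms of $u_\xi$ and $v_\xi$ are at most $C(1+\xi^2)$. In either case \eqref{eq:hl} yields
\begin{equation}\label{eq:far}
|Z(c')\cdot Z(c'')|\le C_0e^{-L/2}\,(E(c')+E(c'')).
\end{equation}
Fix a positive multiple $L$ of $2\pi$ with $C_0e^{-L/2}\le1/100$.

\emph{Step 5: proof of \eqref{eq:gap}.}
If no $\kappa$ exists, there is a sequence of triples $(\beta,\mu,n)$ with $A=\int|F|^2>0$ along which the probability measures $|\hat F|^2d\xi/(2\pi A)$ concentrate at $\{\pm1\}$. Put
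\[
\omega(c)=|Z(c+L)-Z(c)|+|Z(c+2L)-Z(c+L)|.
\]
Since $|\hat Z|=|\xi\hat\theta||\hat F|$ and $e^{\pm iL}=1$, Plancherel's theorem gives
\[
\int|Z|^2=(1+o(1))A,\qquad\int|Z'|^2=(1+o(1))A,\qquad\int\omega^2=o(A).
\]
Let $\mathcal B^*=\mathcal B\cup(\mathcal B-L)\cup(\mathcal B-2L)$. By \eqref{eq:bad},
\[
\int_{\mathcal B^*}|Z|^2\le\frac16\sum_{k\in\mathbb Z}\sup_{[k,k+1]}|Z|^2\le\frac16\int\big(|Z|^2+2|Z||Z'|\big)\le\Big(\frac12+o(1)\Big)A.
\]
If $c\notin\mathcal B^*$, two of the points $c,c+L,c+2L$, say $c'$ and $c''$, have the same type. The values of $Z$ at the three points differ by at most $\omega(c)$, so \eqref{eq:far} gives
\[
|Z(c)|^2\le4\omega(c)^2+4Z(c')\cdot Z(c'')\le4\omega(c)^2+\frac1{25}\sum_{j=0}^2E(c+jL).
\]
As $\int E=2A$, we conclude that $\int|Z|^2\le(\frac12+\frac6{25}+o(1))A$, a contradiction.
\end{proof}

\begin{remark}
By Theorems \ref{th:main} and \ref{th:line}, tensor products do not preserve monotonicity, and the self-decomposable functions form the largest class of monotone correlation functions closed under tensor products. We do not characterize all monotone functions in one fixed dimension. We also do not decide whether a radial profile that is monotone in a common correlation length in every dimension must be self-decomposable.
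\end{remark}

\subsection{Examples}
\ \par
\textbf{Example 3: the exponential covariance in the plane.} Take $f(x)=e^{-|x|}$ and the sites $(0,0),(0,4),(3,0)$. Then \eqref{eq:three} holds with $g=(e^{-1},e^{-3},e^{-2})$. Reducing the first correlation length from $1$ to $2/5$ gives $Q_{12}=1$, $Q_{13}=e^{-9/2}$ and $Q_{23}=e^{-7/2}$, which violates \eqref{eq:det}. So shortening one correlation length can lower $\uNe$, whereas by Example 1 shortening both by the same factor never does.

\textbf{Example 4: compact support.} Let $d\ge2$ and $f(x)=\varphi(|x|)$, where $\varphi(r)\sim b(1-r)^\alpha$ as $r\uparrow1$ for some $b,\alpha>0$. This includes the spherical, Askey and Wendland models. Take a triangle with $|x_1-x_2|=1-\delta$ and the other two sides equal to $1-k\delta$. For fixed $k>1$ and small $\delta$, all three $g_i^2$ are $O(\delta^\alpha)$, so \eqref{eq:three} holds at $\sigma=1$. At $\sigma'=1-\delta$ we have $Q_{12}=0$, while $Q_{13}=Q_{23}\to(1-1/k)^\alpha$ as $\delta\to0$. For large $k$ this violates \eqref{eq:det}. None of these models is monotone.

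\textbf{Example 5: two scales.} Let $h$ be any correlation function on $\R$ that vanishes at infinity, and let $f(x)=(1-\alpha)h(x)+\alpha h(x/L)$ with $0<\alpha<1$. Choose $x>0$ and $\sigma'<1$ with $h(x)=1/2$ and $h(x/\sigma')=1/4$. Take the sites $0,x,y$ at $\sigma=1$. Letting $L\to\infty$ and then $y\to\infty$ gives $K_{12}\to(1+\alpha)/2$ and $K_{13},K_{23}\to\alpha$, so \eqref{eq:three} holds in the limit. Also $Q_{13},Q_{23}\to1$ and $Q_{12}\to\rho=(1+3\alpha)/(2+2\alpha)<1$, so $\det Q\to-(1-\rho)^2$. Hence $f$ is not monotone for any sufficiently large $L$. In particular, the sum of two independent fields with Gaussian covariances can fail to be monotone on the line.

\end{document}
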